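# Lipschitz and continuous selections of strong solutions in convex vector optimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Growth conditions at the solution set are a basic tool in stability analysis. In scalar optimization the standard one is that of weak sharp minima, see Burke and Ferris [2]. Bednarczuk [1] uses a vector counterpart, the *strong solutions*, to study Hölder calmness in parametric problems. Strongness requires that each feasible point $x$ be dominated by a solution $s_x$ with a margin $\phi(\|x-s_x\|)$. The calmness arguments of [1] proceed by passing from $x$ to $s_x$.

The definition does not say how $s_x$ depends on $x$. For a convex scalar problem in a Hilbert space one takes the metric projection onto the solution set, which is nonexpansive whatever $\phi$ is. For a convex vector problem the solution set need not be convex, and the nearest solution need not dominate $x$. Can $s_x$ still be chosen to depend continuously, or Lipschitz continuously, on $x$?

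In the present paper we answer this question for problems with a closed convex feasible set $A\subset X$ and a continuous cone-convex objective $f:A\to Y$.

* Let $X$ be a Hilbert space, let $f$ be $L$-Lipschitz and let $\phi(t)=\alpha t$, $\alpha\le L$. For each $\beta\in(0,\alpha)$ one can choose $s_x$ with margin $\beta\|x-s_x\|$ and Lipschitz constant $230L/(\alpha-\beta)$ (Theorem 4.1). The constant depends neither on the dimensions nor on the cone. It is optimal up to an absolute factor when $L/\alpha\ge6(1-\beta/\alpha)^{-1/2}$ (Proposition 4.1).
* Let $X$ be a Banach space, let $\dim Y<\infty$, and let $A$ and $f(A)$ be bounded. Then $s_x$ can be chosen continuously, with a smaller margin, provided that
$$\int_0^1\log\phi(t)\,dt>-\infty \tag{1}$$
(Theorem 5.1). This covers strong solutions of every finite order.
* For convex $\phi$ neither condition on $\phi$ can be weakened (Theorem 6.1). If $\phi(t)/t\to0$ as $t\to0$, the solution set need not be a Lipschitz retract of $A$. If (1) fails, it need not be a retract at all. The examples have three variables and ten Lipschitz objectives.
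* The second result fails for infinite-dimensional $Y$, already for a linear problem on a compact set with $\phi(t)=\alpha t^9$ (Theorem 7.1).

The closest earlier results known to us are topological. Peleg [15] proved that the efficient points of a closed convex set in $\mathbb R^k$ form a contractible set, which is a retract of a convex set when it is closed; see also Luc [10]. These theorems concern the outcome space, and Theorem 6.1 shows that the retraction property does not pass to the decision space. For a recent connectedness result in the decision space see Hieu [5]. Liu, Ng and Yang [9] and Han [4] study error bounds for the merit function used below, which estimate distances to the solution set. Svaiter [16] showed that the multiobjective steepest descent direction is in general only Hölder continuous of order $1/2$.

Our Lipschitz result rests on a version of Ekeland's principle (Theorem 3.1). Existence of Ekeland points for bifunctions is due to Oettli and Théra [14]. Variational principles with continuous dependence on a parameter were given by Georgiev [3] and Veselý [17]. To obtain Lipschitz dependence we use the regularization of Lasry and Lions [6]. The continuous result combines successive approximation in the manner of Michael [11] with the polar volume that underlies the universal barrier of Nesterov and Nemirovskii [13].

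## 2 Preliminaries

Let $X$ be a real Banach space and $Y\ne\{0\}$ a real normed space, with open unit balls $B_X$ and $B_Y$. Let $\mathcal K\subset Y$ be a closed convex pointed cone with nonempty interior and with dual cone $\mathcal K^*$. We consider the problem
$$\mathcal K-\min f(x)\quad\text{subject to }x\in A. \tag{P}$$
Throughout, $A\subset X$ is nonempty, closed and convex. The mapping $f:A\to Y$ is continuous, and $\lambda\circ f$ is convex for each $\lambda\in\mathcal K^*$. The *solution set* $S$ consists of those $x\in A$ for which no $y\in A$ satisfies $f(x)-f(y)\in\mathcal K\setminus\{0\}$.

A function $\phi:[0,\infty)\to[0,\infty)$ is *admissible* if it is nondecreasing, tends to $0$ at $0$, and is positive on $(0,\infty)$. The last requirement is added to those of [1].

**Definition 2.1** ([1]) *Let $0<r\le\infty$ and $V=A\cap(x_0+rB_X)$. A solution $x_0$ is* $\phi$-strong *with radius $r$ if for each $x\in V$ there is $s_x\in S\cap V$ with*
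$$f(x)-f(s_x)-\phi(\|x-s_x\|)B_Y\subset\mathcal K. \tag{2}$$
*If $r=\infty$, so that $V=A$, we call the problem (P) $\phi$-strong.*

The case $\phi(t)=\alpha t^m$ is that of strong solutions *of order $m$*.

**Definition 2.2** *Let $U\subset A$. A mapping $R:U\to S$ is an* improving selection *if $f(x)-f(R(x))\in\mathcal K$ on $U$ and $R(x)=x$ on $S\cap U$. It is a* $\phi$-selection *if (2) holds on $U$ with $s_x=R(x)$.*

For $x,y\in A$ put
$$q(x,y)=\sup\{\lambda(f(y)-f(x))\mid\lambda\in\mathcal K^*,\ \|\lambda\|=1\}.$$
The function $q(x,\cdot)$ is convex, and
$$q(x,z)\le q(x,y)+q(y,z),\qquad |q(x,y)|\le\|f(x)-f(y)\|.$$
By separation, (2) is equivalent to $q(x,s_x)\le-\phi(\|x-s_x\|)$. If $x\in S$, then $q(x,\cdot)\ge0$. Hence every $\phi$-selection is an improving selection.

In the examples, finite-dimensional decision spaces are Euclidean. Outcome spaces carry the supremum norm and the coordinatewise order, so that $q(x,y)=\sup_i(f_i(y)-f_i(x))$.

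## 3 A variational principle with Lipschitz dependence on the starting point

In this section no strongness is assumed.

**Theorem 3.1** *Let $X$ be a Hilbert space and let $0<\beta<\gamma\le L$. If*

*(i) $f$ is $L$-Lipschitz on $A$,*

*(ii) $q(x,\cdot)$ is bounded below for some, and hence every, $x\in A$,*

*then there is a mapping $R:A\to A$ with Lipschitz constant at most $228L/(\gamma-\beta)$ such that, for all $x,z\in A$,*
$$q(x,R(x))\le-\beta\|x-R(x)\|,\qquad q(R(x),z)\ge-\gamma\|z-R(x)\|. \tag{3}$$

**Proof.** Put $d=(\gamma-\beta)/4$, $\sigma=\beta+2d$, $\kappa=L/d$ and $\mu=400\kappa^2$. Note that $2d\le\sigma$ and $\gamma=\sigma+2d\le2\sigma$. For $s\ge0$ and $a\in A$ let
$$u_s(a)=\sup_{y\in A}\,[-q(a,y)-s\|y-a\|].$$
This quantity is finite and nonnegative, and it is $(L+s)$-Lipschitz in $a$. It is convex and nonincreasing in $s$, and it vanishes for $s\ge L$. Define
$$\tau(a)=\frac{u_{\sigma-d}(a)-u_\sigma(a)}{\sigma d},\qquad P(a,y)=\tau(a)\big(q(a,y)+u_\sigma(a)\big)+\tfrac12\sigma^2\tau(a)^2 .$$
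The function $\tau$ is nonnegative and $(4\kappa/\sigma)$-Lipschitz. For $x\in A$ and $(v,y)\in X\times A$ let
$$F_x(v,y)=\sup_{a\in A}\,[P(a,y)-\mu\|a-v\|^2]+2\mu\|v-x\|^2+\tfrac12\|y-x\|^2 .$$
We shall define $R(x)$ as the second component of the minimizer of $F_x$.

*Step 1. The unregularized problem.* Fix $x$ and write $\tau=\tau(x)$. Let $p$ be the minimizer on $A$ of the strongly convex function $E(y)=P(x,y)+\frac12\|y-x\|^2$. We claim that
$$E(y)\le E(p)+\tfrac12d^2\tau^2 \tag{4}$$
implies
$$\|y-x\|\le(\sigma+d)\tau,\qquad q(x,y)\le-\beta\|y-x\|,\qquad |q(x,y)+u_\sigma(x)+\sigma^2\tau|\le4d\sigma\tau. \tag{5}$$

If $\tau=0$, then $y=p=x$. By convexity and monotonicity, $u_s(x)$ is then constant for $s\ge\sigma-d$. Thus $u_\sigma(x)=0$, and (5) holds.

Let $\tau>0$, and put $r=\|p-x\|$ and $s=r/\tau$. The optimality of $p$ gives, for $z\in A$,
$$\tau(q(x,z)-q(x,p))\ge\langle x-p,z-p\rangle\ge r^2-r\|z-x\|.$$
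Hence $u_s(x)=-q(x,p)-sr$. It follows that $-r=-s\tau$ is a subgradient of $t\mapsto u_t(x)$ at $s$. The difference quotient of this convex function on $[\sigma-d,\sigma]$ equals $-\sigma\tau$. Therefore $s>\sigma$ would imply $s\le\sigma$, and $s<\sigma-d$ would imply $s\ge\sigma$. Thus $\sigma-d\le s\le\sigma$.

By (4) and strong convexity, $\|y-p\|\le d\tau$. Hence $(s-d)\tau\le\|y-x\|\le(\sigma+d)\tau$. Using (4) again, together with $s^2-d^2\ge(s-d)^2$, we get
$$\tau\big(q(x,y)+u_s(x)\big)\le-\tfrac12\big(\|y-x\|^2+(s^2-d^2)\tau^2\big)\le-(s-d)\tau\|y-x\|.$$
Since $s-d\ge\beta$ and $u_s(x)\ge0$, this gives the second inequality in (5). Since $u_\sigma\le u_s$, it also gives
$$q(x,y)+u_\sigma(x)\le-(\sigma-2d)^2\tau\le-\sigma^2\tau+4d\sigma\tau .$$
On the other hand, $q(x,y)+u_\sigma(x)\ge-\sigma\|y-x\|\ge-\sigma(\sigma+d)\tau$. This proves (5).

*Step 2. Dependence on $a$.* Let $y$ satisfy (4). Put $t=\|a-x\|$ and $\Delta=\tau(a)-\tau$. The function $g(a)=q(a,y)+u_\sigma(a)$ is $3L$-Lipschitz, and $\sigma|\Delta|\le4\kappa t$. By (5),
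$$\begin{aligned}P(a,y)-P(x,y)&=\tau(a)\big(g(a)-g(x)\big)+\Delta\big(g(x)+\sigma^2\tau\big)+\tfrac12\sigma^2\Delta^2\\&\le(3L\tau t+6\kappa^2t^2)+16L\tau t+8\kappa^2t^2\\&=19L\tau t+14\kappa^2t^2 .\end{aligned} \tag{6}$$
Put $\eta=d^2\tau^2/4$. Applying (6) to $p$, we obtain
$$F_x(x,p)\le E(p)+\sup_{t\ge0}\,(19L\tau t-386\kappa^2t^2)\le E(p)+\eta. \tag{7}$$

*Step 3. Lipschitz continuity.* We have
$$F_x(v,y)=H(v,y)+\mu\|v-2x\|^2+\tfrac12\|y-x\|^2-2\mu\|x\|^2,$$
where
$$H(v,y)=\sup_{a\in A}\,[P(a,y)+2\mu\langle a,v\rangle-\mu\|a\|^2]$$
for $y\in A$, and $H=+\infty$ otherwise. The function $H$ does not depend on $x$. It is convex and lower semicontinuous on $X\times X$, and it is proper by (7).

Thus $F_x$ has a unique minimizer, namely the proximal point of $H$ at $(2x,x)$ for the Hilbert norm $(2\mu\|v\|^2+\|y\|^2)^{1/2}$. Proximal mappings are nonexpansive (Moreau [12]). Hence $R$ has Lipschitz constant at most
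$$\sqrt{1+8\mu}\le57\kappa=228L/(\gamma-\beta).$$

*Step 4. Proof of (3).* Let $(v,y)$ be the minimizer of $F_x$. Taking $a=x$ in the supremum and using (7), we get
$$E(y)+\mu\|v-x\|^2\le E(p)+\eta .$$
Hence $y$ satisfies (4)–(6), and $\mu\|v-x\|^2\le\eta$. This proves the first inequality in (3). If $\tau=0$, the second follows from $y=x$ and $u_\sigma(x)=0$.

Let $\tau>0$ and $M=\sup_a[P(a,y)-\mu\|a-v\|^2]$. Then $M\ge P(x,y)-\eta$. Put $w=\kappa\|a-x\|/(d\tau)$. By (6) and the inequality $\|a-v\|^2\ge\frac12\|a-x\|^2-\|v-x\|^2$,
$$P(a,y)-\mu\|a-v\|^2\le M-(186w^2-19w-\tfrac12)\,d^2\tau^2 .$$
If $w\ge1/8$, the right-hand side is at most $M-d^2\tau^2/32$. If $w\le1/8$, then $\sigma|\tau(a)-\tau|\le d\tau/2$, and so $\gamma\tau(a)\ge(\sigma+d)\tau$.

Suppose that $q(y,z)=-\gamma'\|z-y\|$ for some $z\ne y$ and $\gamma'>\gamma$. Put $y_\theta=y+\theta(z-y)$, $0<\theta<1$. Convexity and the triangle inequality for $q$ give
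$$P(a,y_\theta)\le P(a,y)-\theta\tau(a)\gamma'\|z-y\|\qquad\text{for all }a\in A.$$
So, for small $\theta$, replacing $y$ by $y_\theta$ lowers the supremum in $F_x$ by at least $\theta(\gamma'/\gamma)(\sigma+d)\tau\|z-y\|$. By (5), it raises the last term of $F_x$ by at most $\theta(\sigma+d)\tau\|z-y\|+O(\theta^2)$. This contradicts the minimality of $(v,y)$. □

## 4 Lipschitz selections of strong solutions

In this section we apply Theorem 3.1 to strong solutions of order one and show that the resulting constant has the right order.

**Theorem 4.1** *Let $X$ be a Hilbert space and let $0<\beta<\alpha\le L$. If*

*(i) $x_0\in S$ is $\alpha t$-strong with radius $r\le\infty$,*

*(ii) $f$ is $L$-Lipschitz on $V=A\cap(x_0+rB_X)$,*

*then there is a $\beta t$-selection $R$ on $U=A\cap(x_0+\frac{\beta r}{L+\beta}B_X)$ such that*
$$\|R(x)-R(x')\|\le\frac{230L}{\alpha-\beta}\|x-x'\|\qquad\text{for all }x,x'\in U.$$

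**Proof.** Choose $\gamma\in(\beta,\alpha)$ with $228/(\gamma-\beta)\le230/(\alpha-\beta)$. Since $q(x_0,\cdot)\ge0$, Theorem 3.1 applies with $\operatorname{cl}V$ in place of $A$. For $x\in U$ and $y=R(x)$,
$$\beta\|x-y\|\le-q(x,y)\le q(x_0,x)-q(x_0,y)\le L\|x-x_0\|,$$
so $y\in V$. By (i) and (3),
$$-\gamma\|y-s_y\|\le q(y,s_y)\le-\alpha\|y-s_y\|.$$
Hence $y=s_y\in S$. □

For $r=\infty$ take $\beta=\alpha/2$ and compose $R$ with the metric projection onto $A$. This shows that $S$ is a Lipschitz retract of $X$ with constant at most $460L/\alpha$.

**Proposition 4.1** *Let $0<\beta<\alpha$ and $L\ge6\alpha(1-\beta/\alpha)^{-1/2}$. There is an $\alpha t$-strong linear problem on a polytope, with at most three variables, at most three objectives and $L$-Lipschitz $f$, for which every $\beta t$-selection on $A$ has Lipschitz constant at least $L/(60(\alpha-\beta))$.*

**Proof.** We may assume that $\alpha=1$. Put $\varepsilon=1-\beta$ and $\omega=6/L\le\sqrt\varepsilon$.

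Suppose first that $\varepsilon\ge1/10$. Let
$$A=\{(\xi,h)\mid|\xi|\le\omega h,\ h\le1\},\qquad f=(h+2\xi/\omega,\ h-2\xi/\omega).$$
Then $f$ is $L$-Lipschitz. Its values on the two sides $|\xi|=\omega h$ are pairwise incomparable. Moving any other point vertically down to these sides lowers both objectives by the distance travelled. So $S$ is the union of the two sides, and the problem is $t$-strong. A Lipschitz retraction maps the top side, of length $2\omega$, onto a path in $S$ of length at least $2$. Its constant is therefore at least $L/6\ge L/(60\varepsilon)$.

Suppose now that $\varepsilon<1/10$. Put $b_h=(0,0,h)$ and $z_\pm=(\pm\varepsilon\omega,\omega,2)$, and let $A=\operatorname{conv}\{b_0,b_1,z_+,z_-\}$. Define the linear mapping $f$ by
$$f(b_1)=(1+9\varepsilon,\,1-9\varepsilon,\,-1),\quad f(z_+)=(2+\varepsilon,\,2+\varepsilon,\,3),\quad f(z_-)=(2+10\varepsilon,\,2-8\varepsilon,\,3).$$
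Its partial derivatives are $(-4.5,\,4.5,\,0)/\omega$, $(-12.5\varepsilon,\,14.5\varepsilon,\,5)/\omega$ and $f(b_1)$. Thus $f$ is $L$-Lipschitz.

We have $\|z_+-b_0\|\le2+\varepsilon$ and $\|z_--b_1\|\le1+\varepsilon$. Consider the affine mapping $x\mapsto s_x$ that fixes $b_0$ and $b_1$ and sends $z_+$ to $b_0$ and $z_-$ to $b_1$. It satisfies (2) with $\phi(t)=t$ at the vertices, and hence on $A$. The values $f(b_h)$ are pairwise incomparable. So $S=[b_0,b_1]$, and the problem is $t$-strong.

Let $R$ be a $\beta t$-selection. If $R(z_+)=b_h$, the first objective gives
$$2+\varepsilon-(1+9\varepsilon)h\ge(1-\varepsilon)(2-h),$$
that is, $h\le3/10$. If $R(z_-)=b_h$, the second objective gives in the same way $h\ge3/4$. Since $\|z_+-z_-\|=12\varepsilon/L$, the assertion follows. □

The Hilbert structure is needed even in the scalar case. If $E$ is a closed subspace of a reflexive space $X$, then minimizing $\operatorname{dist}(\cdot,E)$ is a $t$-strong problem with $S=E$. If $E$ is a Lipschitz retract of $X$, it is complemented [7]. If all closed subspaces are complemented, $X$ is isomorphic to a Hilbert space [8].

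## 5 Continuous selections of $\phi$-strong solutions

In this section $X$ is any Banach space and $\dim Y=k<\infty$. Let $x_0$ be $\phi$-strong with radius $r$, and let $V$ and $f(V)$ be bounded. For $x\in V$ put
$$u(x)=\sup_{y\in V}\,[-q(x,y)],\qquad Q(x)=\{\lambda\in\mathcal K^*\mid\lambda(f(x)-f(y))\le1\ \text{for all }y\in V\}.$$
The function $u$ is continuous and nonnegative. By strongness, it vanishes exactly on $S\cap V$.

The set $Q(x)$ is closed and convex, and $\|\lambda\|u(x)\le1$ for $\lambda\in Q(x)$. Moreover, $\mathcal K^*$ has nonempty interior and $f(V)$ is bounded. Fixing a Lebesgue measure on $Y^*$, we thus have constants $c_1,c_2>0$ such that
$$c_1\le\operatorname{vol}Q(x)\le c_2\,u(x)^{-k}\qquad\text{for }x\in V\setminus S. \tag{8}$$

The next lemma shows that this volume increases when $x$ moves towards any average of dominating solutions.

**Lemma 5.1** *Let $x\in V\setminus S$, and let $s_1,\dots,s_n\in S\cap V$ satisfy $f(x)-f(s_i)\in\mathcal K$. Let $x'=\frac12x+\frac12\sum\chi_is_i$, where $\chi_i\ge0$ and $\sum\chi_i=1$. Then $\operatorname{vol}Q(x')\ge\frac32\operatorname{vol}Q(x)$.*

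**Proof.** Put $Q=Q(x)$, $\Delta_i=f(x)-f(s_i)$ and $\Delta=\frac12\sum\chi_i\Delta_i$. Then $0\le\lambda(\Delta_i)\le1$ for $\lambda\in Q$.

Separating $f(A)+\mathcal K$ from $f(s_i)-\operatorname{int}\mathcal K$, we find $\lambda_i\in\mathcal K^*\setminus\{0\}$ such that $s_i$ minimizes $\lambda_i\circ f$ on $A$. Then $\lambda_i(\Delta_i)\ge\|\lambda_i\|u(x)>0$. Normalize $\lambda_i$ by $\lambda_i(\Delta_i)=1$, so that $\lambda_i\in Q$. For $0\le t\le1$ the set $\{\lambda\in Q\mid\lambda(\Delta_i)\ge t\}$ contains $t\lambda_i+(1-t)Q$. Hence
$$\int_Q\lambda(\Delta_i)\,d\lambda\ge\operatorname{vol}Q\int_0^1(1-t)^k\,dt=\frac{\operatorname{vol}Q}{k+1}.$$

By convexity, $\lambda(f(x')-f(y))\le1-\lambda(\Delta)$ for $\lambda\in Q$ and $y\in V$. So the injective mapping $\lambda\mapsto\lambda/(1-\lambda(\Delta))$ sends $Q$ into $Q(x')$. Its Jacobian is
$$(1-\lambda(\Delta))^{-k-1}\ge1+(k+1)\lambda(\Delta).$$
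Integration over $Q$ completes the proof. □

**Theorem 5.1** *Let $X$ be a Banach space and let $\dim Y<\infty$. If*

*(i) $x_0\in S$ is $\phi$-strong with radius $r\le\infty$,*

*(ii) $V=A\cap(x_0+rB_X)$ and $f(V)$ are bounded,*

*(iii) $\phi$ satisfies (1),*

*then there are an admissible function $\tilde\phi$ and a continuous $\tilde\phi$-selection on a neighbourhood $U$ of $x_0$ in $A$. If $r=\infty$, then $U=A$. If $\phi(t)=\alpha t^m$ with $m\ge1$, then for each $m'>m$ one can take $\tilde\phi(t)=\alpha't^{m'}$ with some $\alpha'>0$.*

**Proof.** We may assume that $\phi$ is convex. Otherwise, take $D>\operatorname{diam}V$ and replace $\phi$ by $D^{-1}\int_0^t\phi$. On $[0,D]$ this function lies between $t\phi(t/2)/(2D)$ and $\phi(t)$, so (i) and (iii) are preserved. Now $\phi$ is a homeomorphism of $[0,\infty)$. By Fubini's theorem, for $w_0>0$,
$$\int_0^{w_0}\frac{\phi^{-1}(w)}{w}\,dw=\int_0^{\phi^{-1}(w_0)}\log\frac{w_0}{\phi(t)}\,dt . \tag{9}$$

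For $a\in V\setminus S$ put
$$U_a=\{x\in V\mid q(x,s_a)<-\tfrac12\phi(\|x-s_a\|)\}.$$
These sets form an open cover of $V\setminus S$. Let $(\chi_a)$ be a locally finite continuous partition of unity subordinate to it. Define $T:V\to V$ by
$$T(x)=\tfrac12x+\tfrac12\sum_a\chi_a(x)s_a\quad\text{for }x\notin S,\qquad T(x)=x\quad\text{for }x\in S.$$
Using the convexity of $q(x,\cdot)$ and of $\phi$, we get
$$-u(x)\le q(x,T(x))\le-\tfrac14\phi(2\|x-T(x)\|)\le-\tfrac12\phi(\|x-T(x)\|). \tag{10}$$
The mapping $T$ is continuous on the relatively open set $V\setminus S$. By (10) it is also continuous at the points of $S\cap V$.

By Lemma 5.1 and (8), there is $C>0$ such that
$$u(T^j(x))\le C\theta^j\qquad\text{for all }x\in V,\ j\ge0,$$
where $\theta=(2/3)^{1/k}$. Put $\ell_j=\|T^{j+1}(x)-T^j(x)\|$. By (10), $\ell_j\le\phi^{-1}(2C\theta^j)$, and these bounds are summable by (1) and (9). Thus $T^j$ converges uniformly to a continuous mapping $R:V\to\operatorname{cl}V$ with $R(x_0)=x_0$.

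Put $U=R^{-1}(V)$. This is a neighbourhood of $x_0$ in $A$, equal to $A$ if $r=\infty$. For $x\in U$ we have $u(R(x))=0$, so $R(x)\in S$.

It remains to estimate the margin $g=-q(x,R(x))$. By (10) and the triangle inequality for $q$, we have $g\ge\frac12\sum_j\phi(\ell_j)$. Hence
$$\|x-R(x)\|\le\omega(g):=g+\sum_{j\ge0}\phi^{-1}\big(2\min\{g,C\theta^j\}\big).$$
The function $\omega$ is a homeomorphism of $[0,\infty)$, and we take $\tilde\phi=\omega^{-1}$. If $\phi(t)=\alpha t^m$, then $\omega(g)=O(g^{1/m}\log(1/g))$ as $g\to0$. Since $V$ is bounded, this gives the last assertion. □

In particular, when $r=\infty$, the set $S$ is a retract of $A$. It is therefore contractible and locally contractible.

## 6 Necessity of the conditions on $\phi$

In this section $\phi$ is convex and admissible, and $\phi(t)/t\to0$ as $t\to0$. The last property holds automatically when (1) fails. If it does not hold, then $\phi(t)\ge\alpha t$ for some $\alpha>0$, which is the case of Section 4.

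The function $\rho(w)=w/\phi^{-1}(w)$ is continuous and nondecreasing, and it tends to $0$ at $0$. Fix $w_0\in(0,1]$ with $\rho(w_0)\le1/2$. Both counterexamples come from the following construction.

**Lemma 6.1** *Let $D\subset[0,1]^2$ be a compact convex set which, with each point $(h,\zeta)$, contains $(0,\zeta)$. Let $b:D\to[0,w_0]$ be Lipschitz. If*

*(i) $b(h,\zeta)=0$ when $h=0$ or $\zeta=0$,*

*(ii) $b(h,\zeta)+c(\zeta)$ is convex for some strictly increasing convex Lipschitz function $c$ on $[0,1]$,*

*(iii) wherever $b>0$, the left derivative of $b$ in $h$ is at least $\max\{6\rho(b),\varepsilon(\zeta)\}$, where $\varepsilon$ is a positive nondecreasing function on $(0,1]$,*

*then there is a $\phi$-strong problem on $A=[-1,1]\times D$, with ten convex Lipschitz objectives, whose solution set is*
$$S=\{(\xi,h,\zeta)\in A\mid|\xi|\ge b(h,\zeta)\}.$$

**Proof.** Let $M$ exceed the Lipschitz constant of $c$, and put $\Psi(t)=\frac14\int_0^t\varepsilon(\sqrt s)\,ds$. Define
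$$e_1=\frac\xi4,\quad e_2=-\frac\xi4,\quad e_3=-M\zeta,\quad e_4=\Psi\Big(\frac{\zeta^2}{2-h}\Big),\quad e_5=\Psi\Big(\frac{\zeta^2}{2+h}\Big).$$
These functions are convex, because $\Psi$ is convex and increasing and $\zeta^2/(2\pm h)$ is convex. For fixed $\zeta>0$, the functions $e_4$ and $e_5$ are $\varepsilon(\zeta)/4$-Lipschitz in $h$ and strictly monotone in opposite directions. Take the ten objectives
$$f_{\pm,i}=\max\{b\pm\xi,\,0\}+c(\zeta)+e_i,\qquad i=1,\dots,5.$$
They are Lipschitz, and they are convex by (ii).

Let $x=(\xi,h,\zeta)$ satisfy $|\xi|\ge b(h,\zeta)$, and suppose that $f(x')\le f(x)$. One of the two maxima vanishes at $x$. Hence
$$c(\zeta')+e_i(x')\le c(\zeta)+e_i(x),\qquad i=1,\dots,5.$$
The first two inequalities give $\zeta'\le\zeta$, and the third gives $\zeta'\ge\zeta$. Then $\xi'=\xi$. If $\zeta>0$, the last two inequalities give $h'=h$. If $\zeta=0$, then $f$ does not depend on $h$. In both cases $f(x')=f(x)$, so $x$ is a solution.

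Now let $|\xi|<b=b(h,\zeta)$. By symmetry we may assume that $\xi\ge0$. Put $G=(b-\xi)/4$. By (i) and (ii), $b(\cdot,\zeta)$ is nondecreasing and starts at $0$. So there is $h'<h$ with $b(h',\zeta)=b-3G\ge G$. The point $s_x=(\xi+G,h',\zeta)$ is a solution, since $\xi+G=b-3G$. By (iii),
$$h-h'\le\frac{3G}{6\rho(G)}=\tfrac12\phi^{-1}(G),\qquad h-h'\le\frac{3G}{\varepsilon(\zeta)}.$$
Since also $G\le\frac12\phi^{-1}(G)$, we get $\phi(\|x-s_x\|)\le G$. On passing from $x$ to $s_x$, the two maxima decrease by $2G$ and $4G$, and no $e_i$ increases by more than $3G/4$. So every objective decreases by at least $G$, which proves (2). □

**Theorem 6.1** *Let $\phi$ be convex and admissible. In each of the following cases there is a $\phi$-strong problem, with ten convex Lipschitz objectives on a polytope $A\subset\mathbb R^3$, and a solution $x_0$ with the stated property.*

*(a) If $\phi(t)/t\to0$ as $t\to0$: no mapping into $S$ that is defined on a neighbourhood of $x_0$ in $A$ and fixes the solutions in it is Lipschitz. For $\phi(t)=\alpha t^m$, $m>1$, no such mapping is Hölder of order greater than $1/m$.*

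*(b) If (1) fails: no such mapping is continuous.*

**Proof.** (a) Choose $\zeta_0\in(0,1]$ with $\phi(12\zeta_0)\le w_0$. Put
$$D=\{0\le h\le\zeta\le\zeta_0\},\qquad b(h,\zeta)=\phi(6h+6\zeta)-\phi(6\zeta).$$
With $t=6h+6\zeta$, the left derivative of $b$ in $h$ is at least $6\phi(t)/t=6\rho(\phi(t))$. So Lemma 6.1 applies with $c(\zeta)=\phi(6\zeta)$ and $\varepsilon(\zeta)=\phi(6\zeta)/\zeta$.

Let $x_0=0$, and let $R$ be a continuous mapping as in the statement. The segments $\{(\xi,\zeta,\zeta)\mid|\xi|\le b(\zeta,\zeta)\}$ shrink to $x_0$ as $\zeta\to0$. Each has length at most $2\phi(12\zeta)$, and its endpoints are solutions. Its image under $R$ therefore contains a solution with $\xi=0$. At such a solution $b=0$, and hence $h=0$. So the image has diameter at least $\zeta$. This proves both assertions of (a).

(b) By (9), $\int_0^{w_0}dw/\rho(w)=\infty$. Hence the equation $w'=6\rho(w)$, $w(0)=w_0$, has a positive solution on $(-\infty,0]$. This solution is increasing and convex, and it tends to $0$ at $-\infty$.

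For $j\ge1$ put $\zeta_j=2^{-j}$ and $I_j=[\frac34\zeta_j,\frac54\zeta_j]$. These intervals are disjoint. Choose $1\le n_1<n_2<\dots$ with $w(1-n_j)<\zeta_j^2/16$. On $D=[0,1]^2$ define
$$b(h,\zeta)=\max\Big\{0,\ \sup_j\big[w(h-n_j)-w(-n_j)-(\zeta-\zeta_j)^2\big]\Big\}.$$
The $j$-th term is negative unless $\zeta$ lies in the interior of $I_j$. The function $b$ is Lipschitz, and $b+\zeta^2$ is convex. Where $b>0$ and $\zeta\in I_j$, we have
$$\partial_hb=6\rho(w(h-n_j))\ge\max\{6\rho(b),\,w'(-n_j)\}.$$
So Lemma 6.1 applies with $c(\zeta)=\zeta^2$ and $\varepsilon(\zeta)=w'(-n_j)$, where $j$ is the least index with $\zeta\ge\frac34\zeta_j$.

Let $x_0=(0,1,0)$, and suppose that a continuous $R$ exists. The rectangles
$$\Pi_j=[-\zeta_j,\zeta_j]\times\{1\}\times I_j$$
shrink to $x_0$, and their relative boundaries lie in $S$. For large $j$ we have $R(\Pi_j)\subset\{h>0\}$. No point $(0,h,\zeta_j)$ with $h>0$ is a solution. Thus $R$, followed by the projection onto the $(\xi,\zeta)$-plane, gives a continuous mapping of a rectangle into its plane which fixes the boundary and omits the centre. This contradicts Brouwer's theorem. □

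## 7 Infinite-dimensional outcome spaces

Theorem 4.1 allows any outcome space. In this section we show that Theorem 5.1 does not.

Let $n$ run through $4,8,16,\dots$. Let $P_n$ be the polytope of points $(h,p)$, with $h\in[0,n]$ and $p=(p_i^+,p_i^-)_{i=1}^n\in[0,n^3]^{2n}$, such that
$$p_i^\pm+p_j^\mp/n\ge h\quad(i\ge j),\qquad p_j^\pm\ge n^2(h-j)\quad(1\le j\le n). \tag{11}$$
If some $p_i^+$ and some $p_j^-$ both vanish, then $h=0$. The face $h=n$ contains a point with $p_n^+=0$ and a point with $p_n^-=0$: take all other coordinates of $p$ equal to $n^3$.

**Lemma 7.1** *Let $(h,p)\in P_n$, let $m$ be the least coordinate of $p$, and let $g=\min\{m,1\}$. There is $(h',p')\in P_n$ such that some coordinate of $p'$ vanishes, $0\le h-h'\le2g$, and all coordinates of $p-p'$ lie in $[g,n^3g]$.*

**Proof.** If $m\le1$ or $h<2$, subtract $m$ from all coordinates of $p$ and put $h'=\max\{h-2m,0\}$.

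Let $m>1$ and $h\ge2$. By (11), we cannot have both some $p_i^+<h-1$ and some $p_j^-<h-1$. By symmetry, assume that all $p_i^+\ge h-1$. Put $l=\lfloor h\rfloor-1$ and $h'=h-2$. Replace $p_l^-$ by $0$, and subtract $1$ from the other coordinates.

The inequalities in (11) that do not involve $p_l^-$ clearly persist. The others hold because $h'<l$, because $p_i^+-1\ge h'$ for all $i$, and because $(p_j^+-1)/n\ge(n^2-1)/n\ge h'$ for $j\le l$. □

**Theorem 7.1** *There are a compact convex subset $A$ of a Hilbert space and a bounded linear mapping $f$ into a space $\ell_\infty(I)$ such that*

*(a) the problem (P) is $\alpha t^9$-strong for some $\alpha>0$,*

*(b) for some solution $x_0$, no neighbourhood of $x_0$ in $A$ carries a continuous improving selection.*

**Proof.** Let $C_n\subset\mathbb R^{2n+2}$ be the cone generated by $\{1\}\times P_n$, with elements $z_n=(t_n,h_n,p_n)$. Let $X$ be the Hilbert space of points $x=(y,(z_n))$, $y\in\mathbb R$, with $\|x\|^2=y^2+\sum n^{-10}\|z_n\|^2$. Put
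$$A=\Big\{x\ \Big|\ z_n\in C_n,\ \ \sum h_n/n\le y\le1-\sum(t_n-h_n/n)\Big\}.$$
Both series have nonnegative terms, so $A$ is closed and convex. On $A$ we have $\sum t_n\le1$ and $n^{-5}\|z_n\|\le1/n$, so $A$ is compact.

Let $\mathcal L_n$ be the set of linear functionals
$$z_n\mapsto\pi(z_n)\pm2n^3t_n\pm e(z_n)/(2n^3),$$
where $\pi$ is a coordinate of $p_n$, $e$ is a coordinate of $z_n$, and the signs are independent. Their norms are at most $3n^3$. Let $I=\prod_n\mathcal L_n$. For $\ell=(\ell_n)\in I$ put $f_\ell(x)=\sum n^{-9}\ell_n(z_n)$. Then $f$ is bounded, and
$$q(x,x')=\sum_n n^{-9}\max_{\ell_n\in\mathcal L_n}\ell_n(z_n'-z_n). \tag{12}$$

If some coordinate of $p_n$ vanishes, the $n$-th maximum in (12) is at least $\|z_n'-z_n\|_\infty/(2n^3)$. Consequently, $x$ is a solution if every $p_n$ has a vanishing coordinate.

Given any $x\in A$, apply Lemma 7.1 to each $z_n/t_n$ with $t_n>0$, and call the corresponding numbers $g_n$. Put $g_n=0$ if $t_n=0$. Keep the $t_n$ fixed, and lower $y$ by the decrease of $\sum h_n/n$. This gives a solution $s_x$ with
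$$\|x-s_x\|\le3\sum t_ng_n/n .$$
Each functional in $\mathcal L_n$ decreases by at least $t_ng_n/2$. By Jensen's inequality,
$$-q(x,s_x)\ge\tfrac12\sum t_ng_nn^{-9}\ge\tfrac12\Big(\sum t_ng_n/n\Big)^9\ge\tfrac12\big(\|x-s_x\|/3\big)^9 .$$
This proves (a). It also shows that $S$ consists exactly of the points at which every $p_n$ has a vanishing coordinate.

Let $x_0=(1,0)\in S$, and suppose that $R$ is a continuous improving selection near $x_0$. The convex sets
$$F_n=\{x\in A\mid y=1,\ t_n=1,\ h_n=n,\ z_l=0\text{ for }l\ne n\}$$
shrink to $x_0$. Let $n$ be large, $x\in F_n$ and $x'=R(x)$. The sum (12) is nonpositive, and its terms with index different from $n$ are nonnegative. Hence $-n^3+2n^3|t_n'-1|\le0$, that is, $t_n'\ge1/2$.

Consider the set of $x\in F_n$ for which $p_n'$ has a vanishing coordinate of sign $+$, and the analogous set for the sign $-$. These two closed sets cover $F_n$. Both are nonempty, because $R$ fixes solutions. Since $F_n$ is connected, they have a common point. At that point $h_n'=0$, and so $y'\le1-t_n'\le1/2$. Letting $n\to\infty$, we contradict the continuity of $R$ at $x_0$. □

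We do not claim that the order $9$ in Theorem 7.1, or the number of objectives in Theorem 6.1, is the least possible.

Note finally what the results give for a convex problem that is strong of order $2$, with finitely many objectives and with $A$ and $f(A)$ bounded. An improving solution can always be chosen continuously, but in general not Hölder continuously of any order above $1/2$. For one objective on a Hilbert space the choice can be made nonexpansive.
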